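\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}

\title{Limits of impulse stabilization:\\ non-integer dispersion and a logarithmic law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qin, Wang and Yu proved that a finite-dimensional linear system which is stabilizable in continuous time is also stabilizable by periodic impulses. We study how far this extends. The fractional Schr\"odinger equation of order $\alpha>1$ on the circle, controlled on a nonempty open set whose complement has positive measure, is always stabilizable in continuous time. We prove that it is exponentially stabilizable by bounded linear impulse feedback if and only if $\alpha$ is an integer. We then prescribe sufficiently generous bounds, independent of the dimension, on the decay and on the total impulse. For non-integer $\alpha$, the truncation to frequencies at most $N$ needs exactly the order $\log N$ of impulses per unit time. This is the worst possible behaviour: for uniformly stabilizable finite-dimensional systems with $m$ inputs, and $\hbar$ freely placed impulses per period, the worst-case number of impulses per unit time has order $\log(2m)+me^{-\Theta(\hbar)}$, with no dependence on the state dimension or on the spectrum.
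\end{abstract}

\section{Introduction}

\subsection{Control system and strategy}

Let $A$ generate a $C_0$-semigroup on a Hilbert space $X$, and let $B_1,\dots,B_p$ be bounded operators from a Hilbert space $U$ to $X$. A \emph{schedule} is a sequence $\Lambda=\{t_j\}_{j\in\N}$ with $0=t_0<t_1<\cdots$ and $t_j\to\infty$. We study
\begin{equation}\label{sys}
\begin{cases}
x'(t)=Ax(t),&t\in(0,\infty)\setminus\Lambda,\\
x(t_j^+)=x(t_j)+B_{\vartheta(j)}u_j,&j\in\N^+:=\{1,2,\dots\},
\end{cases}
\end{equation}
where $\vartheta(j)\in\{1,\dots,p\}$ is congruent to $j$ modulo $p$. Thus $p$ controllers act in turn. We write $\Sigma=(A,\{B_k\}_{k=1}^p)$, and $\Sigma=(A,B)$ when $p=1$. The following conventions are used throughout.

\begin{itemize}
\item The solution with $x(0)=x_0$ is
\begin{equation}\label{sol}
x(t)=e^{At}x_0+\sum_{0<t_j<t}e^{A(t-t_j)}B_{\vartheta(j)}u_j .
\end{equation}

\item A \emph{feedback law} is a sequence $\mathcal F=(F_j)_{j\in\N^+}\subset\mathcal L(X,U)$, acting by $u_j=F_jx(t_j)$. The closed-loop solution is denoted by $S_{\mathcal F}(t)x_0$.

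\item For $\hbar\in p\N^+$, we let $\mathfrak I_\hbar$ be the set of schedules with $t_{j+\hbar}=t_j+t_\hbar$ for all $j$. With such a schedule, \eqref{sys} is an $\hbar$-periodic impulse control system in the sense of \cite{QWY}. We let $\mathfrak I_\infty$ be the set of all schedules, and we read $e^{-c\hbar}$ as $0$ when $\hbar=\infty$.

\item The \emph{rate} of a schedule is
\[
\nu(\Lambda):=\sup_{s\ge0}\operatorname{Card}\big(\Lambda\cap(s,s+1]\big)\ge1 .
\]
\end{itemize}

\subsection{Main problems}

Two results of \cite{QWY}, both for $X=\R^n$ and $U=\R^m$, are our starting point. By \cite[Theorem 1.2]{QWY}, some periodic schedule and feedback law make \eqref{sys} exponentially stable if and only if $x'=Ax+\sum_kB_kv_k$ is stabilizable. By \cite[Theorem 1.3]{QWY}, one may then use any $\Lambda\in\mathfrak I_\hbar$ having at least $\hbar(q+2)$ instants in each open interval of length $d_A:=\pi/\max_{\lambda\in\sigma(A)}|\operatorname{Im}\lambda|$. Here $q$ is the largest dimension of an $A$-cyclic subspace generated by a column of one of the $B_k$. The extension to infinite dimensions is the first open issue listed in \cite{QWY}.

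In finite dimensions, stability alone forces no lower bound on the rate. Indeed, suppose that $\lambda\mapsto e^{\lambda t_\hbar}$ is injective on $\sigma(A)$. Then the left eigenvectors of $e^{At_\hbar}$ are left eigenvectors of $A$, so the Hautus test passes to the period map, however long the period is. This is the classical observation of \cite{KHN}. One therefore has to prescribe the quality of the stabilization.

\begin{itemize}
\item Given $M\ge1$, a closed-loop system is called \emph{$M$-stable} if, for all $x_0\in X$,
\begin{equation}\label{Mstable}
\|x(t)\|\le Me^{-t/M}\|x_0\|\quad(t\ge0),\qquad \sum_{j\ge1}\|u_j\|\le M\|x_0\| .
\end{equation}

\item The \emph{minimal rate} $\nu_\hbar(\Sigma;M)$ is the infimum of $\nu(\Lambda)$ over those $\Lambda\in\mathfrak I_\hbar$ for which some feedback law gives an $M$-stable system. When $\hbar<\infty$, the feedback law is required to be $\hbar$-periodic. We set $\inf\emptyset=\infty$.
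\end{itemize}

We address three questions.
\begin{itemize}
\item In infinite dimensions, can a stabilizing continuous feedback always be replaced by impulses?
\item If not, how fast does the minimal rate grow along finite-dimensional truncations?
\item How large can the minimal rate be, and how does it depend on $\hbar$?
\end{itemize}

\subsection{Main results}

The first theorem answers the first question with a dispersive equation. Let $\T=\R/2\pi\Z$ and $X=U=L^2(\T;\mathbb C)$. For $\alpha>1$, let $A_\alpha=-\ii(-\partial_y^2)^{\alpha/2}$, so that $A_\alpha e^{\ii ky}=-\ii|k|^\alpha e^{\ii ky}$. We fix a set $\omega$ such that
\begin{equation}\label{omega}
\omega\subset\T\ \text{is open and nonempty},\qquad |\T\setminus\omega|>0 ,
\end{equation}
and write $\chi_\omega$ for multiplication by its indicator function. It is classical that $A_\alpha-\chi_\omega$ generates an exponentially stable semigroup for every $\alpha>1$ (see Lemma \ref{l:cont}).

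\begin{theorem}\label{t:1}
Let $\alpha>1$, let $\omega$ satisfy \eqref{omega}, and let $\Sigma=(A_\alpha,\chi_\omega)$.
\begin{enumerate}
\item[(i)] If $\alpha\notin\N$, then $\|S_{\mathcal F}(t)\|_{\mathcal L(X)}\ge1$ for every schedule, every feedback law $\mathcal F$ and every $t\ge0$.
\item[(ii)] If $\alpha\in\N$, $\tau>0$ and $\tau/\pi\notin\mathbb Q$, then the schedule $t_j=j\tau$ and the feedback law $F_j=-I$ give an exponentially stable system.
\end{enumerate}
Hence $\Sigma$ is exponentially stabilizable by impulse feedback if and only if $\alpha$ is an integer.
\end{theorem}

We add some comments on Theorem \ref{t:1}.
\begin{itemize}
\item The main assertion is (i). It shows that \cite[Theorem 1.2]{QWY} fails for a skew-adjoint generator with compact resolvent and a bounded control operator, even if periodicity is dropped. Part (ii) shows that the restriction on $\alpha$ in (i) is exact.

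\item Cooperation does not help. Controllers acting on sets $\omega_1,\dots,\omega_p\subset\omega$ are covered by (i), because $\chi_{\omega_k}F_j=\chi_\omega(\chi_{\omega_k}F_j)$.

\item The proof of (i) allows any real dispersion relation $\lambda(k)=ak^\alpha+o(1)$, $k\to+\infty$, in place of $|k|^\alpha$. An example, with $\alpha=3/2$, is the relation $\lambda(k)^2=(g|k|+\kappa|k|^3)\tanh(h|k|)$ of gravity--capillary water waves.

\item The obstruction is stroboscopic. The motion of a wave packet with carrier frequency $k$ is governed by the numbers $k^{\alpha-1},\dots,k^{\alpha-\lfloor\alpha\rfloor}$. If $\alpha\notin\N$, one choice of $k$ tunes all of them, so that the packet regains its place and shape at each of finitely many given instants. If $\alpha\in\N$, the last number is constant and cannot be tuned.
\end{itemize}

The second theorem measures this failure. Let $X_N$ be the span of $\{e^{\ii ky}:|k|\le N\}$, and let $\Pi_N$ be the orthogonal projection onto it. The truncated system, with state and control space $X_N$, is
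\[
\Sigma_N:=\big(A_\alpha|_{X_N},\ \Pi_N\chi_\omega|_{X_N}\big).
\]

\begin{theorem}\label{t:2}
Let $\alpha>1$ with $\alpha\notin\N$, and let $\omega$ satisfy \eqref{omega}. There are $\gamma=\gamma(\alpha)>0$ and $M_0=M_0(\alpha,\omega)\ge1$ with the following property. For each $M\ge M_0$ there are $c,C>0$, depending only on $\alpha,\omega,M$, such that
\[
c\big(\log(2N)+N^\gamma e^{-C\hbar}\big)\le\nu_\hbar(\Sigma_N;M)\le C\big(\log(2N)+Ne^{-c\hbar}\big)
\]
for all $N\in\N^+$ and $\hbar\in\N^+\cup\{\infty\}$. In particular, $\nu_\infty(\Sigma_N;M)$ has the exact order $\log N$ as $N\to\infty$.
\end{theorem}

So periodic schedules attain the optimal order $\log N$, but only when a period contains at least a constant multiple of $\log N$ instants. For fixed $\hbar$, the rate grows at least like a power of $N$. We do not determine the best power.

The third theorem shows that no family of uniformly stabilizable systems is worse. For $K\ge2$, let $\mathfrak S(m,p,K)$ be the class of all $(A,\{B_k\}_{k=1}^p)$, with $U=\R^m$ and $X=\R^n$ for an arbitrary $n$, which admit matrices $G_k\in\R^{m\times n}$ such that
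\begin{equation}\label{class}
\|B_k\|\le K,\qquad\|G_k\|\le K,\qquad \big\|e^{(A+\sum_kB_kG_k)t}\big\|\le Ke^{-t/K}\quad(t\ge0).
\end{equation}
The norms are Euclidean operator norms. No bound is put on $\|A\|$.

\begin{theorem}\label{t:3}
Let $p\in\N^+$ and $K\ge2$.
\begin{enumerate}
\item[(i)] There are $M_0\ge1$ and $c,C>0$, depending only on $p$ and $K$, such that
\[
\nu_\hbar(\Sigma;M_0)\le C\big(\log(2m)+me^{-c\hbar}\big)
\]
for all $m\in\N^+$, $\Sigma\in\mathfrak S(m,p,K)$ and $\hbar\in p\N^+\cup\{\infty\}$.
\item[(ii)] For each $m\in\N^+$ there is $\Sigma^{(m)}\in\mathfrak S(m,p,2)$, with $n=2m$, such that
\[
\nu_\hbar(\Sigma^{(m)};M)\ge c'\big(\log(2m)+me^{-C'\hbar}\big)
\]
for all $M\ge1$ and $\hbar\in p\N^+\cup\{\infty\}$. Here $c',C'>0$ depend only on $M$.
\end{enumerate}
\end{theorem}

Two comments relate Theorem \ref{t:3} to \cite{QWY}.
\begin{itemize}
\item The rate required by \cite[Theorem 1.3]{QWY} is at least $\hbar(q+2)\lfloor1/d_A\rfloor$, which is unbounded even on $\mathfrak S(1,1,2)$. If the schedule may be chosen, then $q$ and $d_A$ can both be removed, while the number of inputs cannot. Note that \cite[Theorem 1.3]{QWY} concerns every sufficiently dense periodic schedule and gives no constants, whereas (i) provides one schedule with uniform constants.

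\item The two bounds agree up to constant factors and the constant in the exponent. The worst-case rate has order $m$ for each fixed $\hbar$, and order $\log(2m)$ once $\hbar\ge c^{-1}\log m$.
\end{itemize}

\subsection{Novelties of this paper}

\begin{itemize}
\item To our knowledge, the obstruction for non-integer orders in Theorem \ref{t:1}(i) has not been observed before.

\item We know of no earlier lower bounds, like those of Theorems \ref{t:2} and \ref{t:3}, that hold for all placements of the instants and have the optimal order. Their proofs use only \eqref{Mstable}, so they also apply to nonlinear and to open-loop controls.

\item The main tool is Proposition \ref{p:dirichlet}, a version of Dirichlet's theorem for combinations of non-integer powers. Its bound is uniform over bounded coefficients and only exponential in the number of conditions. Both features are needed to obtain $\log N$.
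\end{itemize}

\subsection{Related works}

\begin{itemize}
\item \emph{Impulse and sampled-data stabilization.} The closest work is \cite{QWY}, whose LQ theory we use in Section 3. In \cite{YY}, that theory is extended to Hilbert spaces, and stabilizability for a given periodic schedule is characterized by a weak observability inequality. In \cite{LWY}, it is shown that continuous stabilizability need not imply stabilizability by sample-and-hold feedback with equally spaced samples. That result concerns piecewise constant controls rather than impulses.

\item \emph{Dispersive equations.} For observability of fractional Schr\"odinger equations on time intervals, see \cite{Macia}. For control of gravity--capillary waves, see \cite{ABH}. Observability at two instants for the Schr\"odinger equation on $\R^n$, from exteriors of balls, is proved in \cite{WWZ}.

\item \emph{Random sampling.} Random sampling times remove the dependence on the largest frequency in modal analysis \cite{PWG}, and random actuator selection approximates Gramians at a logarithmic price \cite{SOJ}. Our Lemma \ref{l:quad} combines two known ideas: random dilation and shift of a lattice rule, as in \cite{Ullrich}, and matrix concentration with a trace in place of the dimension \cite{Tropp,Minsker}.

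\item \emph{Small fractional parts.} Simultaneous approximation is studied for sums of non-integer powers in \cite{MT}, and for many polynomials in \cite{Maynard}. The use of one-sided bounds on cosine sums to prove recurrence goes back to \cite{KMF}.
\end{itemize}

\subsection{Plan of this paper}

Theorem \ref{t:1} is proved in Section 2, and Theorems \ref{t:2} and \ref{t:3} in Section 3. Section 4 contains a summary and some open questions.

\section{Proof of main results (Part I)}

This section leads to Theorem \ref{t:1}. We keep track of the quantitative information needed for Theorem \ref{t:2}.

\subsection{On simultaneous approximation}

In this subsection $\alpha>1$ is not an integer, $r:=\lfloor\alpha\rfloor$ and $\beta:=\alpha-r\in(0,1)$. All constants depend only on $\alpha$. We write $e(y):=e^{2\pi\ii y}$ and $\|y\|_\Z:=\operatorname{dist}(y,\Z)$. For $\xi=(\xi_0,\dots,\xi_{r-1})\in\R^r$ and $y>0$, put
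\[
|\xi|:=\max_i|\xi_i|,\qquad \Phi_\xi(y):=\sum_{i=0}^{r-1}\xi_iy^{\beta+i},\qquad H_\xi(y):=\max_i|\xi_i|y^{\beta+i}.
\]

We use van der Corput's derivative test \cite[Theorems 5.9, 5.11 and 5.13]{Titchmarsh}. Let $q\ge2$ and $\kappa_q:=1/(2^q-2)$. If a real $C^q$ function $f$ satisfies $0<\rho\le|f^{(q)}|\le h\rho$ on $[a,b]$, with $b-a\ge1$, then
\[
\Big|\sum_{a<k\le b}e(f(k))\Big|\le C_q\Big(h^{2^{2-q}}(b-a)\rho^{\kappa_q}+(b-a)^{1-2^{2-q}}\rho^{-\kappa_q}\Big).
\]
Since $2\kappa_q\le2^{2-q}\le1$, the same hypothesis on any interval $I$ of length at most $Y$, with $Y\ge1$, gives
\begin{equation}\label{vdc}
\Big|\sum_{k\in I\cap\Z}e(f(k))\Big|\le C_q\big(1+hY\rho^{\kappa_q}+Y(Y^2\rho)^{-\kappa_q}\big).
\end{equation}

\begin{lemma}\label{l:expsum}
There are $\delta\in(0,1)$ and $C>0$ such that, for $\xi\ne0$, $Y\ge1+|\xi|$ and any interval $I\subset[Y,2Y]$,
\[
\Big|\sum_{k\in I\cap\Z}e(\Phi_\xi(k))\Big|\le CYZ^{-\delta},\qquad\text{where }Z:=\min\{H_\xi(Y),Y^{1/2}\}.
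\]
\end{lemma}

\begin{proof}
We may assume $Z\ge1$, since otherwise the bound is trivial. Put $H:=H_\xi(Y)$, so that $H\le Y^{r+1}$. Let $q$ be the least integer $q\ge2$ with $HY^{-q}\le Y^{-1/2}$. Then $q\le r+2$ and
\begin{equation}\label{HZ}
HY^{-q}\le Z^{-1},\qquad HY^{2-q}\ge Z .
\end{equation}
The second inequality is clear if $q=2$. If $q>2$, it follows from $HY^{1-q}>Y^{-1/2}$.

For $s\in[1,2]$ we have $\Phi_\xi^{(q)}(Ys)=HY^{-q}s^{\beta-q}P(s)$, where
\[
P(s):=\sum_{i=0}^{r-1}\frac{\xi_iY^{\beta+i}}{H}\,(\beta+i)(\beta+i-1)\cdots(\beta+i-q+1)\,s^i .
\]
None of these products vanishes, because $\beta\notin\Z$. The largest of the fractions has modulus one. Hence $c\le\max_{[1,2]}|P|\le C$.

Let $\sigma\in(0,1]$, and let $\mu$ be the measure of $E:=\{s\in[1,2]:|P(s)|<\sigma\}$. If $\mu>0$, then $E$ contains $r$ points at mutual distances at least $\mu/(2r)$. Lagrange interpolation at these points gives $c\le r\sigma(2r/\mu)^{r}$. Thus $\mu\le C\sigma^{1/r}$.

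Each of $E$ and $[1,2]\setminus E$ is a union of at most $2r$ intervals. The integers $k$ with $k/Y\in E$ therefore contribute at most $C(1+Y\sigma^{1/r})$. On the remaining intervals we apply \eqref{vdc} with $\rho=2^{-q}\sigma HY^{-q}$ and $h=C/\sigma$. By \eqref{HZ}, the whole sum is bounded by
\[
C\big(1+Y\sigma^{1/r}+\sigma^{-1}YZ^{-\kappa_q}\big).
\]
Take $\sigma=Z^{-\kappa_q/2}$, and note that $1\le YZ^{-1}$. This gives the lemma with $\delta=\kappa_{r+2}/(2r)$.
\end{proof}

The next lemma has a right-hand side independent of $N$. The weight is chosen so that the initial, non-oscillating terms outweigh all later cancellation errors.

\begin{lemma}\label{l:onesided}
There are $\eta\in(0,1/4]$ and $C>0$ such that, for all $\xi\in\R^r$ and $N\in\N^+$,
\[
\sum_{k=1}^Nk^{\eta-1}\cos\big(2\pi\Phi_\xi(k)\big)\ge-C(1+|\xi|)^\eta .
\]
\end{lemma}

\begin{proof}
We may assume $\xi\neq0$. Let $0<\eta\le\beta\delta/4$ and $R:=1+|\xi|$. Define $y_0>0$ by $H_\xi(y_0)=1/(6r)$. For $k\le y_0$ we have $|\Phi_\xi(k)|\le1/6$, so the cosine is at least $1/2$. We may therefore assume $N>y_0$. Put $y_1:=\max\{y_0,R\}$, and split the sum into three ranges.

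The terms with $k\le y_0$ contribute at least $(y_0^\eta-1)/(2\eta)$. This remains true when there are none.

The terms with $y_0<k\le y_1$ contribute at least $-\sum_{k\le R}k^{\eta-1}\ge-R^\eta/\eta$.

The remaining terms lie in the blocks $(Y,2Y]\cap[1,N]$, where $Y=2^ly_1$ and $l\in\N$. For such $Y$,
\[
\min\{H_\xi(Y),Y^{1/2}\}\ge2^{l\beta/2}/(6r).
\]
By Lemma \ref{l:expsum} and Abel summation, the $l$-th block has modulus at most
\[
CY^\eta2^{-l\beta\delta/2}\le Cy_1^\eta2^{-l\beta\delta/4}.
\]
The blocks together have modulus at most $C_*(y_0^\eta+R^\eta)$, where $C_*$ does not depend on $\eta$.

Now fix $\eta:=\min\{\beta\delta/4,\,1/(2C_*)\}$. In the sum of the three bounds, the coefficient of $y_0^\eta$ is nonnegative. What remains is at least $-CR^\eta$.
\end{proof}

\begin{proposition}\label{p:dirichlet}
Let $\eta$ be as in Lemma \ref{l:onesided}. There is $C=C(\alpha)$ with the following property. Let $d\in\N^+$ and $k_0,R\ge1$. Let $\xi^1,\dots,\xi^d\in\R^r$ satisfy $|\xi^s|\le R$, and let $\varepsilon_1,\dots,\varepsilon_d\in(0,1/2]$. Then some integer $k$ satisfies
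\[
k_0<k\le C(k_0+R)(\varepsilon_1\cdots\varepsilon_d)^{-2/\eta},\qquad \|\Phi_{\xi^s}(k)\|_\Z<\varepsilon_s\quad(1\le s\le d).
\]
\end{proposition}

\begin{proof}
Put $\bar\varepsilon:=\varepsilon_1\cdots\varepsilon_d$ and $\psi_s(y):=\max\{0,1-\|y\|_\Z/\varepsilon_s\}$. Then $\psi_s(y)=\sum_{h\in\Z}c_s(h)e(hy)$, where
\[
c_s(0)=\varepsilon_s,\qquad c_s(h)=\frac{\sin^2(\pi h\varepsilon_s)}{\pi^2h^2\varepsilon_s}\quad(h\ne0).
\]
These coefficients are nonnegative, their sum is $1$, and $\sum_hc_s(h)|h|^\eta\le C/\varepsilon_s$. For $N\in\N^+$, the linearity of $\xi\mapsto\Phi_\xi$ gives
\begin{align*}
W_N&:=\sum_{k=1}^Nk^{\eta-1}\prod_{s=1}^d\psi_s(\Phi_{\xi^s}(k))\\
&=\sum_{h\in\Z^d}\Big(\prod_{s=1}^dc_s(h_s)\Big)\sum_{k=1}^Nk^{\eta-1}\cos\big(2\pi\Phi_{h_1\xi^1+\dots+h_d\xi^d}(k)\big).
\end{align*}
The term $h=0$ is at least $\bar\varepsilon N^\eta$. For every other $h$, Lemma \ref{l:onesided} bounds the inner sum from below by $-C(1+R^\eta\sum_s|h_s|^\eta)$. Since each $1/\varepsilon_s\ge2$, we have $\sum_s1/\varepsilon_s\le1/\bar\varepsilon$. Hence
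\[
W_N\ge\bar\varepsilon N^\eta-CR^\eta/\bar\varepsilon .
\]
If no $k\in(k_0,N]$ satisfies all $d$ inequalities, then $W_N\le k_0^\eta/\eta$. This forces $N^\eta\le C(k_0+R)^\eta\bar\varepsilon^{\,-2}$, and the proposition follows.
\end{proof}

\subsection{On wave packets and observation}

We first record what stabilization requires of the free solutions. A maximum over the empty set is taken to be $0$.

\begin{lemma}\label{l:dual}
Suppose that $e^{At}$ is unitary and that $B_1=\dots=B_p=B$. If $x(0)=\varphi$ and $\|\varphi\|=1$, then for each $T>0$,
\begin{equation}\label{dual}
\|x(T)\|\ge1-\Big(\sum_{0<t_j<T}\|u_j\|\Big)\max_{0<t_j<T}\|B^*e^{At_j}\varphi\| .
\end{equation}
In particular, if the closed-loop system is $M$-stable and $T_M:=\lceil M\log(2M)\rceil$, then
\begin{equation}\label{seen}
\max_{0<t_j<T_M}\|B^*e^{At_j}\varphi\|\ge\frac1{2M}\qquad\text{whenever }\|\varphi\|=1,
\end{equation}
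and the number $J$ of instants in $(0,T_M)$ satisfies $1\le J\le T_M\,\nu(\Lambda)$.
\end{lemma}

\begin{proof}
By \eqref{sol}, we have $\langle x(T),e^{AT}\varphi\rangle=1+\sum_{0<t_j<T}\langle u_j,B^*e^{At_j}\varphi\rangle$, which gives \eqref{dual}. For an $M$-stable system, $\|x(T_M)\|\le1/2$, and \eqref{seen} follows. This implies $J\ge1$. The upper bound on $J$ follows from the definition of $\nu(\Lambda)$.
\end{proof}

The next proposition constructs wave packets which avoid $\omega$ at all impulse instants in a given time interval.

\begin{proposition}\label{p:packet}
Let $\alpha>1$ with $\alpha\notin\N$, and put $\gamma:=\eta/(2r)$. Let $Ae^{\ii ky}=-\ii\lambda(k)e^{\ii ky}$, where $\lambda:\Z\to\R$ and $\lambda(k)=ak^\alpha+o(1)$ as $k\to+\infty$, for some $a\in\R$. Let $\omega$ satisfy \eqref{omega}, and let $T>0$ and $\varepsilon\in(0,1)$. There is $C=C(\lambda,\omega,T,\varepsilon)$ with the following property.

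If $\hbar\in\N^+\cup\{\infty\}$ and $\Lambda\in\mathfrak I_\hbar$ has exactly $J\ge1$ instants in $(0,T)$, then some trigonometric polynomial $\varphi$ of degree at most $J^{1/\gamma}e^{C\min\{J,\hbar\}}$ satisfies
\[
\|\varphi\|=1,\qquad\|\chi_\omega e^{At_j}\varphi\|\le\varepsilon\quad(1\le j\le J).
\]
\end{proposition}

\begin{proof}
By approximating a unit vector supported in $\T\setminus\omega$, we find $L\ge1$ and $g=\sum_{|l|\le L}g_le^{\ii ly}$ with $\|g\|=1$ and $\|\chi_\omega g\|\le\varepsilon/2$. We take $\varphi:=e^{\ii ky}g$, with $k$ to be chosen. By Parseval's identity,
\begin{equation}\label{revival}
\|e^{\ii t\lambda(k)}e^{At}\varphi-\varphi\|\le\max_{|l|\le L}\big|e^{-\ii t(\lambda(k+l)-\lambda(k))}-1\big| .
\end{equation}

For $1\le i\le r$, define $\zeta^i\in\R^r$ by $\Phi_{\zeta^i}(y)=\frac a{2\pi}\binom\alpha iy^{\alpha-i}$. Since $\alpha-r-1<0$, the binomial expansion provides $k_0\ge L$, independent of $\Lambda$, such that
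\begin{equation}\label{taylor}
\Big|\lambda(k+l)-\lambda(k)-2\pi\sum_{i=1}^rl^i\Phi_{\zeta^i}(k)\Big|\le\frac\varepsilon{4T}\qquad(k>k_0,\ |l|\le L).
\end{equation}

Put $\varepsilon_0:=\varepsilon/(16\pi rL^r)$ and $J_0:=\min\{J,\hbar\}$. We apply Proposition \ref{p:dirichlet}, with $R=1+T\max_i|\zeta^i|$, to the following vectors:
\begin{itemize}
\item $t_j\zeta^i$, for $1\le j\le J_0$ and $1\le i\le r$, each with accuracy $\varepsilon_0$;
\item if $\hbar<J$, also $t_\hbar\zeta^i$, for $1\le i\le r$, each with accuracy $\varepsilon_0/J$.
\end{itemize}
The product of the accuracies is at least $\varepsilon_0^{r(J_0+1)}J^{-r}$. So the resulting $k>k_0$ satisfies $k+L\le J^{1/\gamma}e^{CJ_0}$, which is the required bound on the degree.

If $\hbar<J$, each of $t_1,\dots,t_J$ has the form $t_{j'}+nt_\hbar$ with $1\le j'\le\hbar$ and $0\le n\le J$. In all cases, therefore,
\[
\|t_j\Phi_{\zeta^i}(k)\|_\Z\le2\varepsilon_0\qquad(1\le j\le J,\ 1\le i\le r).
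\]
The numbers $l^i$ in \eqref{taylor} are integers. Hence, at $t=t_j$, the right side of \eqref{revival} is at most
\[
\varepsilon/4+2\pi rL^r\cdot2\varepsilon_0=\varepsilon/2.
\]
Since $\|\chi_\omega\varphi\|=\|\chi_\omega g\|\le\varepsilon/2$, the proof is complete.
\end{proof}

For the positive statements we use the Tur\'an--Nazarov inequality \cite{Nazarov}. If $f=\sum_kf_ke^{\ii ky}$ has at most $q$ nonzero terms and $E\subset\T$ has positive measure, then $\sum_k|f_k|\le(C/|E|)^{q-1}\sup_E|f|$, with an absolute constant $C$. Given an arc $I$, the set $E:=\{y\in I:|f(y)|^2\le2\|\chi_If\|^2/|I|\}$ has measure at least $|I|/2$. Hence
\begin{equation}\label{turan}
\|\chi_If\|^2\ge c(q,I)\|f\|^2\qquad\text{for every $f$ with at most $q$ terms},
\end{equation}
with $c(q,I)>0$. The following two lemmas are standard, and we include their short proofs.

\begin{lemma}\label{l:sparse}
For each $q\in\N^+$ there are $L\in\N^+$ and $c>0$ with the following property. If $f\in L^2(\T)$ and any $L$ consecutive integers contain at most $q$ points of the Fourier support of $f$, then $\|\chi_\omega f\|\ge c\|f\|$.
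\end{lemma}

\begin{proof}
Choose an arc $I$ and a smooth function $b=\sum_lb_le^{\ii ly}$ with $\chi_I\le b\le\chi_\omega$. Let $c_1:=c(q,I)$. Choose $L'\in\N^+$ with $\sum_{|l|>L'}|b_l|\le c_1/2$, and put $L:=qL'+1$.

Cut the Fourier support of $f$ at every gap larger than $L'$. This writes $f$ as an orthogonal sum of pieces, each with at most $q$ terms. In $\langle bf,f\rangle$, the diagonal terms contribute at least $c_1\|f\|^2$, by \eqref{turan}. By the Cauchy--Schwarz inequality, the cross terms have total modulus at most $\sum_{|l|>L'}|b_l|\,\|f\|^2$. Thus $\|\chi_\omega f\|^2\ge\langle bf,f\rangle\ge c_1\|f\|^2/2$.
\end{proof}

\begin{lemma}\label{l:cont}
Let $\alpha>1$. There is $K\ge2$ such that, for $\Pi=I$ and for every $\Pi=\Pi_N$, the solutions of $x'=A_\alpha x-\Pi\chi_\omega x$ in $\Pi X$ satisfy $\|x(t)\|\le Ke^{-t/K}\|x(0)\|$.
\end{lemma}

\begin{proof}
The numbers $k^\alpha$, $k\in\N$, have gaps at least $1$, and $7>2\pi$. Ingham's inequality \cite{Ingham} thus gives $\int_0^7|\sum_{k\ge0}a_ke^{-\ii k^\alpha t}|^2dt\ge c\sum_k|a_k|^2$. Group the modes $k$ and $-k$, apply this inequality at each $y\in\omega$, and use \eqref{turan} with $q=2$. We obtain
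\[
\int_0^7\|\chi_\omega e^{A_\alpha t}x(0)\|^2dt\ge c\|x(0)\|^2 .
\]
By Duhamel's formula, $\|x(t)-e^{A_\alpha t}x(0)\|\le\int_0^7\|\chi_\omega x(s)\|\,ds$ for $t\le7$. Therefore
\[
\|x(0)\|^2-\|x(7)\|^2=2\int_0^7\|\chi_\omega x(s)\|^2ds\ge c'\|x(0)\|^2,
\]
with $c'>0$ independent of $\Pi$. Iterating this estimate proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{t:1}}

\noindent{\it Step 1. Non-integer orders.}

Fix $\Lambda$, $\mathcal F$ and $T>0$. If $(0,T)$ contains no instant, then $S_{\mathcal F}(T)$ is unitary. Otherwise, since only finitely many bounded operators act before time $T$, there is $C_{\mathcal F}$ such that
\[
\sum_{0<t_j<T}\|u_j\|\le C_{\mathcal F}\|x_0\|\qquad\text{for all }x_0\in X.
\]
Proposition \ref{p:packet} and \eqref{dual} give $\|S_{\mathcal F}(T)\|\ge1-C_{\mathcal F}\,\varepsilon$ for every $\varepsilon\in(0,1)$. This proves (i).

\medskip
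\noindent{\it Step 2. For integer orders, resonant frequencies are sparse.}

Let $\alpha=r\in\N$ and $\tau/\pi\notin\mathbb Q$. Let $L$ be given by Lemma \ref{l:sparse} with $q=2r$, and put $\Delta_0:=L^{r(r+1)/2}$. Choose $\delta>0$ with
\begin{equation}\label{delta}
(r+1)\Delta_0\delta<\min\{|e^{-\ii\tau\Delta}-1|:\Delta=1,\dots,\Delta_0\}.
\end{equation}
For $|z|=1$, let $E_z:=\{k\in\Z:|e^{-\ii\tau|k|^r}-z|<\delta\}$. We claim that any $L$ consecutive integers contain at most $2r$ points of $E_z$.

Suppose not. Since $E_z=-E_z$, the set $E_z$ then contains integers $0\le k_0<\dots<k_r<k_0+L$. Put
\[
\Delta:=\prod_{i<j}(k_j-k_i)\le\Delta_0,\qquad n_i:=\frac{\Delta}{\prod_{j\ne i}(k_i-k_j)}\in\Z .
\]
Comparing leading coefficients in the Lagrange interpolation of $1$ and of $k^r$, we get $\sum_in_i=0$ and $\sum_in_ik_i^r=\Delta$. Hence
\[
|e^{-\ii\tau\Delta}-1|=\Big|\prod_{i=0}^r\big(\bar ze^{-\ii\tau k_i^r}\big)^{n_i}-1\Big|\le\delta\sum_i|n_i|\le(r+1)\Delta_0\delta,
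\]
contrary to \eqref{delta}. The claim follows.

\medskip
\noindent{\it Step 3. Stability for integer orders.}

With $F_j=-I$, we have $x(t_j^+)=W^jx_0$, where $W:=(I-\chi_\omega)e^{A_\alpha\tau}$ is a contraction. It suffices to show that the spectral radius of $W$ is less than $1$.

Otherwise, some $z$ with $|z|=1$ lies on the boundary of $\sigma(W)$, and so there are unit vectors $f_n$ with $(W-z)f_n\to0$. Then $\|\chi_\omega e^{A_\alpha\tau}f_n\|^2=1-\|Wf_n\|^2\to0$. It follows that
\[
(e^{A_\alpha\tau}-z)f_n\to0,\qquad\chi_\omega f_n\to0 .
\]
Let $g_n$ be the part of $f_n$ with frequencies in $E_z$. Then $\|f_n-g_n\|\le\delta^{-1}\|(e^{A_\alpha\tau}-z)f_n\|\to0$. Thus $\|g_n\|\to1$ and $\chi_\omega g_n\to0$. In view of Step 2, this contradicts Lemma \ref{l:sparse}. So (ii) holds. \qed

\section{Proof of main results (Part II)}

We now turn to Theorems \ref{t:2} and \ref{t:3}. The upper bounds come from applying a periodic quadrature rule to Duhamel's formula, and then converting the resulting controls into a feedback law.

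\subsection{Preliminary lemmas}

The first lemma is contained in \cite[Theorem 1.1]{QWY} and its proof (Section 2 there).

\begin{lemma}\label{l:lq}
Let $X=\R^n$, $U=\R^m$, $\Lambda\in\mathfrak I_\hbar$ with $\hbar<\infty$, and $\mu>0$. For the solution of \eqref{sys} starting from $x(t_l^+)=x_0$, consider the cost
\begin{equation}\label{cost}
\sum_{j>l}\big(\mu^{-1}\|x(t_j)\|^2+\mu\|u_j\|^2\big).
\end{equation}
Suppose that it can be made finite for all $l\in\N$ and $x_0\in\R^n$. Then its minimum is $\langle P_lx_0,x_0\rangle$, where the matrices $P_l$ are symmetric, positive definite and $\hbar$-periodic in $l$. The minimum is attained by the feedback law
\[
F_j=-\big(\mu I+B_{\vartheta(j)}^\top P_jB_{\vartheta(j)}\big)^{-1}B_{\vartheta(j)}^\top P_j .
\]
\end{lemma}

The second lemma requires no bound on the oscillation of the integrand. This is why the spectrum of $A$ plays no role in Theorem \ref{t:3}.

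\begin{lemma}\label{l:quad}
Given $T,b\ge1$ and $\varepsilon\in(0,1)$, there are $c,C>0$ with the following property. Let $n,d\in\N^+$. Let $f:\R\to\R^{n\times n}$ be continuous on $(0,T)$ and zero elsewhere, with $\|f(t)\|\le b$ and $\operatorname{rank}f(t)\le d$ for all $t$. Then for each $\ell\in\N^+$ there are $V\in[1,C(1+de^{-c\ell})]$ and $0<s_1<\dots<s_\ell<1$ such that
\[
\Big\|\frac1{\ell V}\sum_{i=1}^\ell\sum_{j\in\Z}f\Big(\frac{j+s_i}V\Big)-\int_0^Tf(t)\,dt\Big\|\le\varepsilon .
\]
\end{lemma}

\begin{proof}
For $V\ge1$ and $s\in(0,1)$, put
\[
g_V(s):=\frac1V\sum_{j\in\Z}f\Big(\frac{j+s}V\Big)-\int_0^Tf(t)\,dt .
\]
Then $g_V$ has mean zero, and $\|g_V(s)\|\le b_1:=3Tb$. We write $\|\cdot\|_2$ for the Frobenius norm.

\medskip
\noindent{\it Step 1. Choice of the period.}

For $h\ne0$, the $h$-th Fourier coefficient of $g_V$ is $\hat f(hV)$, where $\hat f(\xi):=\int f(t)e^{-2\pi\ii\xi t}dt$. Let $V_0\ge1$. By the theorems of Parseval and Plancherel,
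\[
\int_{V_0}^{2V_0}\!\int_0^1\|g_V(s)\|_2^2\,ds\,dV
=\int_\R\|\hat f(\xi)\|_2^2\sum_{\substack{h\ge1\\ hV_0\le|\xi|\le2hV_0}}\frac1h\,d\xi
\le2\int_0^T\|f(t)\|_2^2\,dt\le2Tb^2d .
\]
We may therefore fix $V\in[V_0,2V_0]$ with
\[
\sigma^2:=\int_0^1\|g_V(s)\|_2^2\,ds\le2Tb^2d/V_0 .
\]

\noindent{\it Step 2. Choice of the instants within a period.}

Let $s_1,\dots,s_\ell$ be independent and uniformly distributed on $(0,1)$. Put
\[
Z_i:=\begin{pmatrix}0&g_V(s_i)\\ g_V(s_i)^\top&0\end{pmatrix},\qquad Z:=\sum_{i=1}^\ell Z_i,\qquad W:=\mathbb EZ_1^2,\qquad\theta:=\frac\varepsilon{2b_1^2}.
\]
Then $\mathbb EZ_i=0$, $0\le W\le b_1^2I$ and $\tr W=2\sigma^2$. The largest eigenvalue of $Z$ is $\|\sum_ig_V(s_i)\|$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\mathbb Ee^{\theta Z_i}\le I+\theta^2W$.

For independent symmetric random matrices, \cite[Lemma 3.4]{Tropp} states that
\[
\mathbb E\tr\exp\Big(\sum_i\theta Z_i\Big)\le\tr\exp\Big(\sum_i\log\mathbb Ee^{\theta Z_i}\Big).
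\]
Here the right side equals $\tr(\mathbb Ee^{\theta Z_1})^\ell$, which is at most $\tr e^{\ell\theta^2W}$. Let $\psi(y):=e^y-1-y\ge0$. The convexity of $y\mapsto e^{\ell\theta^2y}-1$ on $[0,b_1^2]$ gives
\[
\mathbb E\tr\psi(\theta Z)\le\tr\big(e^{\ell\theta^2W}-I\big)\le\frac{2\sigma^2}{b_1^2}\,e^{\ell\theta\varepsilon/2}.
\]
For $y\ge\theta\varepsilon$, we have $\psi(y)\ge c_0e^y$ with $c_0:=e^{-\theta\varepsilon}\psi(\theta\varepsilon)>0$. By Markov's inequality,
\[
\mathbb P\Big(\Big\|\sum_ig_V(s_i)\Big\|>\ell\varepsilon\Big)\le\frac{2\sigma^2}{c_0b_1^2}\,e^{-\ell\theta\varepsilon/2}\le\frac{C_1de^{-c\ell}}{V_0},
\]
where $c:=\theta\varepsilon/2$ and $C_1$ depend only on $T,b,\varepsilon$.

With $V_0:=1+C_1de^{-c\ell}$, this probability is less than $1$. The points $s_i$ are almost surely distinct, so a suitable choice exists.
\end{proof}

\subsection{Key proposition}

\begin{proposition}\label{p:key}
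There are $M_0\ge1$ and $c_1,C_1>0$, depending only on $p$ and $K$, with the following property. For each $\Sigma\in\mathfrak S(m,p,K)$ and $\ell\in\N^+$, there are a number $V\in[1,C_1(1+me^{-c_1\ell})]$, a schedule $\Lambda\in\mathfrak I_{p\ell}$ with $t_{p\ell}=1/V$, and a $p\ell$-periodic feedback law for which the closed-loop system is $M_0$-stable.
\end{proposition}

\begin{proof}
In this proof, $c$ and $C$ depend only on $p$ and $K$. Let $G_k$ be as in \eqref{class}, and put $D:=\sum_kB_kG_k$. Then $\|D\|\le pK^2$ and $\operatorname{rank}D\le pm$. Gronwall's inequality gives
\[
\|e^{At}\|\le Ke^{K't}\quad(t\ge0),\qquad K':=pK^3 .
\]

\noindent{\it Step 1. A periodic set of instants which halves the state.}

Put $\varepsilon:=1/(6Ke^{K'})$, and fix $T=T(p,K)\ge1$ with $Ke^{-T/K}\le\varepsilon$. Let $f(t):=e^{A(T-t)}De^{(A+D)t}$ on $(0,T)$. By Duhamel's formula,
\[
e^{AT}+\int_0^Tf(t)\,dt=e^{(A+D)T}.
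\]
Apply Lemma \ref{l:quad} with $d=pm$ to obtain $V$ and $s_1,\dots,s_\ell$. The number $V$ lies in the required range. Put $\mu:=\ell V\ge1$, and call the points $(j+s_i)/V$, $j\in\N$, the \emph{nodes}. Summing over the nodes $\tau<T$, we have
\begin{equation}\label{half}
\Big\|e^{AT}+\frac1\mu\sum_{\tau<T}\sum_{k=1}^pe^{A(T-\tau)}B_kG_ke^{(A+D)\tau}\Big\|\le2\varepsilon .
\end{equation}

Replace each node $\tau$ by the group of instants $\tau+\delta,\dots,\tau+p\delta$. At $\tau+k\delta$, let $B_k$ act with the control $\mu^{-1}G_ke^{(A+D)\tau}x_0$ if $\tau<T$, and with the control $0$ otherwise. Take $\delta>0$ so small that each group ends before the next node and before the next multiple of $1/V$, and that the groups with $\tau<T$ end before $T$.

By \eqref{half} and the continuity of the matrix exponential, we may also arrange that $\|x(T)\|\le3\varepsilon\|x_0\|$ for all $x_0$. The number $\delta$ depends on $\Sigma$, but it enters no estimate below. With $T_1:=\lceil TV\rceil/V\in[T,T+1]$, we obtain
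\[
\|x(T_1)\|\le\tfrac12\|x_0\| .
\]

The set of instants has period $1/V\le1$, with $p\ell$ instants in each period. Consequently,
\begin{equation}\label{count}
\begin{aligned}
&\text{an interval of length $s$ contains at most $p\mu(s+1)$ instants;}\\
&\text{each interval $(t,t+1]$ with $t\ge0$ contains at least $\mu/2$ instants.}
\end{aligned}
\end{equation}
The controls above have norm at most $K^2\|x_0\|/\mu$. So \eqref{sol} and \eqref{count} give $\|x(t)\|\le C\|x_0\|$ on $[0,T_1]$.

\medskip
\noindent{\it Step 2. The schedule and the feedback law.}

Suppose that the state is $x_0$ just after some time $s\ge0$. Use zero controls until the next multiple of $1/V$. Then repeat the construction of Step 1 on consecutive intervals of length $T_1$, which is a multiple of the period. At each instant $t>s$, the state and the control $u$ applied at that instant satisfy
\[
\|x(t)\|+\mu\|u\|\le Ce^{-c(t-s)}\|x_0\| .
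\]

Now move the origin of time to the last instant of the first group. The instants from that one onwards form a schedule $\Lambda\in\mathfrak I_{p\ell}$ with $t_{p\ell}=1/V$, and $B_{\vartheta(j)}$ acts at $t_j$. By \eqref{count}, the controls just described make the cost \eqref{cost} at most $C\|x_0\|^2$, for every $l$. Lemma \ref{l:lq} therefore yields a $p\ell$-periodic feedback law with
\begin{equation}\label{gain}
\|P_j\|\le C,\qquad\|F_j\|\le C/\mu .
\end{equation}

\noindent{\it Step 3. Uniform decay.}

We follow Datko's argument \cite{Datko}, keeping track of the constants. Let $x(\cdot)$ be a closed-loop solution. The norm $|x|_*:=\sup_{t\ge0}e^{-K't}\|e^{At}x\|$ satisfies $\|x\|\le|x|_*\le K\|x\|$ and $|e^{At}x|_*\le e^{K't}|x|_*$. By \eqref{gain}, each impulse multiplies this norm by at most $1+C/\mu$. Hence \eqref{count} gives
\begin{equation}\label{growth}
\|x(t)\|+\|x(t^+)\|\le C\|x(s)\|\qquad(0\le s\le t\le s+1).
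\end{equation}

Put $\mathcal E(t):=\mu^{-1}\sum_{t_j>t}\|x(t_j)\|^2$. If $t_l$ is the first instant after $t$, then $t_l\le t+1$. By Lemma \ref{l:lq}, \eqref{gain} and \eqref{growth},
\[
\mathcal E(t)\le\|x(t_l)\|^2+\langle P_lx(t_l^+),x(t_l^+)\rangle\le C\|x(t)\|^2 .
\]
On the other hand, \eqref{growth} and the lower bound in \eqref{count} give
\[
\|x(t+1)\|^2\le C\big(\mathcal E(t)-\mathcal E(t+1)\big).
\]
These two inequalities imply $\mathcal E(t+1)\le(1-c)\mathcal E(t)$. Since $\mathcal E$ is nonincreasing, it follows that $\|x(t+1)\|^2\le C\mathcal E(t)\le Ce^{-ct}\|x_0\|^2$. The interval $[0,1]$ is covered by \eqref{growth}.

Finally, by \eqref{gain} and \eqref{count},
\[
\sum_j\|u_j\|\le C\mu^{-1}\sum_j\|x(t_j)\|\le C\|x_0\|.
\]
Thus \eqref{Mstable} holds with some $M_0=M_0(p,K)$.
\end{proof}

\subsection{Proofs of Theorems \ref{t:2}--\ref{t:3}}

We begin with Theorem \ref{t:3}, since its upper bound is used for Theorem \ref{t:2}.

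\begin{proof}[Proof of Theorem \ref{t:3}]
{\it Step 1. The upper bound.}

Let $\hbar=p\ell$, and put $\ell_0:=\lceil c_1^{-1}\log(2m)\rceil$. The schedule of Proposition \ref{p:key} has rate at most
\[
2p\ell V\le2pC_1\ell(1+me^{-c_1\ell}).
\]
If $\ell\le\ell_0$, this is at most $C(\log(2m)+me^{-c_1\ell/2})$, as required. For $\ell=\ell_0$ it is at most $C\log(2m)$, which also settles the case $\hbar=\infty$.

If $\ell>\ell_0$, write $\ell=a\ell_0+b$ with integers $a\ge1$ and $0\le b<\ell_0$. Take the schedule and the feedback law for $\ell_0$, whose period is $1/V$ with $1\le V\le2C_1$. Insert $pb$ new instants in $(0,t_1)$, repeat them with period $a/V$, and use zero feedback at all of them. The new schedule belongs to $\mathfrak I_\hbar$, and the new feedback law is $\hbar$-periodic. Each old instant keeps its controller, so the trajectories are unchanged. The rate increases by at most $2p\ell_0V\le C\log(2m)$. This proves (i).

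\medskip
\noindent{\it Step 2. The example.}

Let $w_l:=1+l^2/m$ for $1\le l\le m$. Define $\Sigma^{(m)}$ by
\[
A:=\bigoplus_{l=1}^m\begin{pmatrix}0&-w_l\\ w_l&0\end{pmatrix},\qquad B_1=\dots=B_p=B:=\bigoplus_{l=1}^m\begin{pmatrix}0\\1\end{pmatrix}.
\]
Take $G_1=-B^\top$ and $G_k=0$ for $k>1$. The $l$-th block of the continuous closed loop is $y'=-w_lz$, $z'=w_ly-z$. The function $\mathcal H:=y^2+z^2-yz/w_l$ satisfies $\mathcal H'=-\mathcal H$, and it lies between $\frac12(y^2+z^2)$ and $\frac32(y^2+z^2)$. Hence $\|e^{(A-BB^\top)t}\|\le\sqrt3e^{-t/2}$, and $\Sigma^{(m)}\in\mathfrak S(m,p,2)$.

Suppose that $\Lambda\in\mathfrak I_\hbar$ admits an $M$-stable closed loop. Let $T_M$ and $J$ be as in Lemma \ref{l:dual}. Applying \eqref{seen} to the first basis vector of the $l$-th block, we get
\begin{equation}\label{sin}
\max_{1\le j\le J}|\sin(w_lt_j)|\ge\frac1{2M}\qquad(1\le l\le m).
\end{equation}
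Put $\delta:=1/(24MT_M)$. We claim that
\begin{equation}\label{claim}
w\ge\pi\ \text{ and }\ \max_{1\le j\le J}|\sin(wt_j)|\le\frac1{4M}\quad\Longrightarrow\quad w>\delta^2m .
\end{equation}
Indeed, suppose that such a $w$ satisfies $w\le\delta^2m$. Then $1/m\le\delta$, and $y:=\sqrt{m(w-1)}$ lies in $(0,\delta m]$. For $l:=\lceil y\rceil\in\{1,\dots,m\}$, we have
\[
|w_l-w|\le(2y+1)/m\le3\delta .
\]
So $|\sin(w_lt_j)|\le\frac1{4M}+3\delta T_M=\frac3{8M}$ for all $j\le J$, contrary to \eqref{sin}.

\medskip
\noindent{\it Step 3. The lower bound.}

Let $Q:=\lceil4\pi M\rceil$. By Dirichlet's theorem, there is an integer $q\in[1,Q^J]$ with $\|qt_j\|_\Z\le1/Q$ for $1\le j\le J$. Applying \eqref{claim} to $w=\pi q$ gives $\delta^2m<\pi Q^J$. Since $J\le T_M\nu(\Lambda)$ and $\nu(\Lambda)\ge1$, we get
\begin{equation}\label{low1}
\log(2m)\le C(M)\,\nu(\Lambda).
\end{equation}

If $\hbar<\infty$, put $a:=\lceil t_\hbar\rceil/t_\hbar$. Then $1\le a\le2\nu(\Lambda)$. This is clear when $t_\hbar\ge1$, and it follows from $\nu(\Lambda)\ge\lfloor1/t_\hbar\rfloor$ when $t_\hbar<1$. Dirichlet's theorem gives an integer $q\in[1,Q^\hbar]$ with $\|qat_j\|_\Z\le1/Q$ for $1\le j\le\hbar$. Since $at_\hbar$ is an integer, the same bound holds for all $j$. Applying \eqref{claim} to $w=\pi qa$, we obtain
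\begin{equation}\label{low2}
\delta^2m<2\pi Q^\hbar\,\nu(\Lambda).
\end{equation}
Together, \eqref{low1} and \eqref{low2} prove (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:2}]
Identify $X_N$ with $\R^{4N+2}$. By Lemma \ref{l:cont}, with $G_1=-I$, we have $\Sigma_N\in\mathfrak S(4N+2,1,K)$ for some $K$ independent of $N$. An $M_0$-stable system is $M$-stable for all $M\ge M_0$. So the upper bound follows from Theorem \ref{t:3}(i).

For the lower bound, suppose that $\Lambda\in\mathfrak I_\hbar$ admits an $M$-stable closed loop for $\Sigma_N$. Let $J$ be the number of instants in $(0,T_M)$, so that $1\le J\le T_M\nu(\Lambda)$ by Lemma \ref{l:dual}. Let $\varphi$ be given by Proposition \ref{p:packet} with $T=T_M$ and $\varepsilon=1/(3M)$.

If $\varphi$ belonged to $X_N$, we would have $\|\Pi_N\chi_\omega e^{A_\alpha t_j}\varphi\|\le1/(3M)$ for $1\le j\le J$. This contradicts \eqref{seen}, because the control operator of $\Sigma_N$ is self-adjoint. So the degree of $\varphi$ exceeds $N$, and
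\[
N<J^{1/\gamma}e^{C\min\{J,\hbar\}} .
\]
This yields both $J\ge c\log(2N)$ and $J\ge N^\gamma e^{-\gamma C\hbar}$. Since $J\le T_M\nu(\Lambda)$, the lower bound follows.
\end{proof}

\section{Conclusions and perspectives}

The equivalence between continuous and impulse stabilizability found in \cite{QWY} can be made uniform in the state dimension and in the spectrum. With enough freely placed instants in each period, the price is a rate that grows like the logarithm of the number of inputs. This price cannot be lowered. It is paid by the truncations of the fractional Schr\"odinger equation of any non-integer order $\alpha>1$ on the circle, under \eqref{omega}. For the full equation, no schedule and no feedback law give uniform decay.

The following questions are not settled here.
\begin{itemize}
\item What is the exact power of $N$ in Theorem \ref{t:2} for fixed $\hbar$, as a function of $\alpha$?
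\item Can the random schedules of Proposition \ref{p:key} be replaced by efficiently computable deterministic ones?
\item Does the obstruction of Theorem \ref{t:1}(i) persist for nonlinear gravity--capillary waves?
\end{itemize}

\end{document}
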